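# Sharp Rules for the Lower Subdifferential of a Sublevel-Convolution

Claude

*Autonomous unpublished manuscript*

Penot and Zălinescu gave an inner estimate for Plastria's lower subdifferential of a sublevel-convolution $f\diamond g$. They showed that it is an equality when $f$ and $g$ are convex or when $g$ is a norm. We work at attained decompositions whose components lie in the closures of the strict sublevel sets. For any nonnegative $f$ and $g=\|\cdot\|^p$ we prove the reverse inclusion up to a factor, and we find its best value: $1-(1-1/p)^p$ for $p\ge1$ and $p$ for $0<p\le1$. We then determine the cases of equality among lower semicontinuous quasiconvex functions with infimum $0$, bounded sublevel sets and no local minimizers at finite positive levels. In a Banach space, the functions which can replace the norm are exactly the minimal time functions. Under the Radon–Nikodým property, we classify the pairs for which equality holds for $f\diamond cg$ for all $c>0$. In a reflexive space, equality holds everywhere for a given pair if and only if closed convexification commutes with the sublevel-convolution of its truncations.

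**Keywords:** lower subdifferential, minimal time function, quasiconvex function, Radon–Nikodým property, sublevel-convolution

**2020 Mathematics Subject Classification:** 26B25, 49J52, 46B22, 90C26

## 1. Introduction

Our aim is to determine the range of validity of a calculus rule for the sublevel-convolution $h:=f\diamond g$,
$$h(w):=\inf_{x\in X} f(x)\vee g(w-x),$$
and to measure the error when the rule fails. The rule concerns the lower subdifferential $\partial^<$ of Plastria [10]. If $w_0=x_0+y_0$ and $h(w_0)=f(x_0)=g(y_0)$, it reads
$$\partial^< h(w_0)=\bigcup_{\lambda\in[0,1]}\lambda\,\partial^< f(x_0)\cap(1-\lambda)\,\partial^< g(y_0). \tag{1.1}$$

Its model is the formula of Seeger and Volle [11] for the Fenchel subdifferential of convex functions. Penot and Zălinescu [8] deduced (1.1) for convex functions from that formula, and proved the inclusion $\supset$ in general [8, Prop. 3.23]. They also obtained equality when $g$ is a norm, $\inf f=0$ and $x_0$ is not a local minimizer of $f$ [8, Cor. 3.25]. Their examples show that the companion rule for $f(x)\vee g(y)$ can fail, and they ask in which nonconvex situations it holds. The later work on quasiconvex calculus known to us deals with other objects, such as the $Q$-subdifferential [13], normal cones to sublevel sets [2] and the strong subdifferential [5]. We know of no extension of the equality cases of [8].

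We extend them in two directions. The first is quantitative. Let $D$ be the right-hand side of (1.1). If $f\ge0$, $g=\|\cdot\|^p$ and $x_0$ is not a local minimizer of $f$, then
$$D\subset\partial^< h(w_0)\subset\kappa_pD,\qquad \kappa_p=\begin{cases}1-(1-1/p)^p&\text{if } p\ge1,\\ p&\text{if } 0<p\le 1,\end{cases}$$
and $\kappa_p$ cannot be increased. The case $p=1$ is the equality in [8, Cor. 3.25].

The second direction is a classification. The rule holds on the class of convex functions, and also on a second class, whose members we call subconical. Under the hypotheses listed in the abstract, including the Radon–Nikodým property, these are the only maximal classes which obey the rule and are stable under positive multiples and linear automorphisms. Their intersection consists of the minimal time functions.

Our tool is the support function of a sublevel set, viewed as a function of the level. Its use as a test of convexity goes back to Fenchel [4] and Crouzeix [3], and its additivity under $\diamond$ underlies the duality of Volle [14]. For the relation between lower subgradients and generalized conjugation, see Martínez-Legaz [7].

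Section 2 reduces the rule to a question on functions of one variable. Section 3 contains the sharp estimates. Section 4 contains the classification, with examples showing that neither the Radon–Nikodým property nor the boundedness of sublevel sets can be omitted. Section 5 treats a single pair of functions on a reflexive space. The other subdifferentials studied in [8] are not considered here.

## 2. Lower subdifferentials and profiles

Let $X\neq\{0\}$ be a real Hausdorff locally convex space with dual $X^*$, and let $\mathbb P:=\,]0,\infty[$. For $C\subset X$ we write
$$N(C,x_0):=\{w^*\in X^*\mid\langle x-x_0,w^*\rangle\le0\ \ \forall x\in C\}.$$
If $r:=f(x_0)$ is finite, the *lower subdifferential* of $f$ at $x_0$ is
$$\partial^< f(x_0):=\{w^*\in X^*\mid \langle x-x_0,w^*\rangle\le f(x)-r\ \ \forall x\in[f<r]\}.$$
As in [8], $0\cdot\partial^< f(x_0)$ means $N([f<r],x_0)$.

Let $f,g:X\to\mathbb R\cup\{\infty\}$ and $h:=f\diamond g$. A pair $(x_0,y_0)$ with sum $w_0$ is *admissible at level* $r\in\mathbb R$ if
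$$h(w_0)=f(x_0)\vee g(y_0)=r,\qquad x_0\in\operatorname{cl}[f<r],\qquad y_0\in\operatorname{cl}[g<r].$$
The last two conditions follow from the first when $x_0$ and $y_0$ are not local minimizers of $f$ and $g$. For such a pair, the inner estimate of [8, Prop. 3.23] is the set
$$D(x_0,y_0):=\begin{cases}\bigcup_{\lambda\in[0,1]}\lambda\partial^< f(x_0)\cap(1-\lambda)\partial^< g(y_0)&\text{if } f(x_0)=g(y_0),\\ N([f<r],x_0)\cap\partial^< g(y_0)&\text{if } f(x_0)<g(y_0),\\ \partial^< f(x_0)\cap N([g<r],y_0)&\text{if } f(x_0)>g(y_0).\end{cases}$$
For upper semicontinuous $f$ and $g$ only the first case occurs [8, Prop. 3.23(i)]. We say that *the rule holds for* $(f,g)$ if $\partial^< h(w_0)=D(x_0,y_0)$ for every admissible pair.

The *profile* of $f$ in the direction $w^*\in X^*$ is the nondecreasing, left-continuous function
$$s_f(t)=s_f(w^*,t):=\sup\{\langle x,w^*\rangle\mid f(x)<t\},$$
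where $\sup\emptyset=-\infty$. For a function $s$ of one variable we put $s[t,r]:=(s(r)-s(t))/(r-t)$. When $w^*$ and $r$ are fixed and $s_f(r)$ is finite, we abbreviate
$$q_f(t):=s_f[t,r]\in[0,\infty]\quad(t<r),\qquad m_f:=\inf_{t<r}q_f(t)\in\mathbb R_+ .$$
Both quantities are positively homogeneous in $w^*$.

**Lemma 2.1.** *Let $f:X\to\overline{\mathbb R}$, $r\in\mathbb R$ and $x_0\in\operatorname{cl}[f<r]$. Then $s_f(r)\ge\langle x_0,w^*\rangle$, with equality if and only if $w^*\in N([f<r],x_0)$. Moreover:*

(i) *If $f(x_0)=r$ and $\lambda\ge0$, then $\lambda\partial^< f(x_0)=\{w^*\in N([f<r],x_0)\mid m_f\ge\lambda\}$.*

(ii) *If $f(x_0)<r$, then $m_f=0$ for all $w^*\in N([f<r],x_0)$.*

**Proof.** The first assertion follows from the continuity of $w^*$. For $\lambda=0$, (i) is our convention. For $\lambda>0$, the relation $w^*\in\lambda\partial^< f(x_0)$ means that
$$\langle x-x_0,w^*\rangle\le\lambda(f(x)-r)\qquad\forall x\in[f<r].$$
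This implies that $w^*$ is normal and that $s_f(t)-s_f(r)\le\lambda(t-r)$ for all $t<r$. For the converse, fix $x\in[f<r]$ and let $t\downarrow f(x)$. In case (ii), $s_f$ is constant on $]f(x_0),r]$. □

**Proposition 2.2.** *Let $(x_0,y_0)$ be admissible at level $r$ and let $N:=N([f<r],x_0)\cap N([g<r],y_0)$. For $w^*\in N$ one has $m_h=\inf_{t<r}(q_f(t)+q_g(t))$, and*
$$\partial^< h(w_0)=\{w^*\in N\mid m_h\ge1\},\qquad D(x_0,y_0)=\{w^*\in N\mid m_f+m_g\ge1\}. \tag{2.1}$$
*In particular $D(x_0,y_0)\subset\partial^< h(w_0)$, and for $\kappa>0$*
$$\partial^< h(w_0)\subset\kappa D(x_0,y_0)\iff \kappa m_h\le m_f+m_g\quad\forall w^*\in N. \tag{2.2}$$
*The two sets in (2.1) coincide if and only if, for each $w^*\in N$, the functions $q_f$ and $q_g$ have a common minimizing sequence.*

**Proof.** Since $[h<t]=[f<t]+[g<t]$, we have $w_0\in\operatorname{cl}[h<r]$ and $s_h(r)=s_f(r)+s_g(r)$. The first assertion of Lemma 2.1 then gives $N([h<r],w_0)=N$. For $w^*\in N$ and $t<r$, neither $s_f(t)$ nor $s_g(t)$ is $+\infty$. Hence $s_h(t)=s_f(t)+s_g(t)$ and $q_h=q_f+q_g$. Lemma 2.1(i), applied to $h$, yields the first formula.

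If $f(x_0)=g(y_0)$, the second formula follows from Lemma 2.1(i), because $m_f+m_g\ge1$ exactly when $m_f\ge\lambda$ and $m_g\ge1-\lambda$ for some $\lambda\in[0,1]$. In the other two cases one also uses Lemma 2.1(ii).

Homogeneity in $w^*$ gives (2.2). Finally, $\inf(q_f+q_g)=\inf q_f+\inf q_g$ if and only if there is a common minimizing sequence. □

The rule can fail also when $f(x_0)<g(y_0)$.

**Example 2.3.** On $\mathbb R$, let $f(x)=|x|$ for $|x|\le\frac12$, $f(x)=\infty$ otherwise, and $g(y)=\sqrt{|y|}$. The pair $(\frac12,1)$ is admissible at level $1$, and $N=\mathbb R_+$. For $w^*=1$ and $0<t<1$,
$$q_f(t)=\frac{(\frac12-t)^+}{1-t},\qquad q_g(t)=1+t.$$
Thus $m_f=0$, $m_g=1$ and $m_h=\frac32$. Consequently $D(\frac12,1)=[1,\infty[$, whereas $\partial^< h(\frac32)=[\frac23,\infty[$. This shows that the equality stated in [8, Prop. 3.24(iii)] for $g=\varphi\circ\|\cdot\|$ needs a restriction on $\varphi$. We do not use that statement.

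## 3. Convolution with a function of the norm

In this section $X$ is a normed space, $\varphi:\mathbb R_+\to\mathbb R_+$ is an increasing bijection which is convex or concave, and $g:=\varphi\circ\|\cdot\|$. Given $r>0$, put $\rho:=\varphi^{-1}(r)$, let $d\in\mathbb P$ be the left derivative of $\varphi$ at $\rho$, and set
$$\kappa:=\begin{cases}1-\varphi(\rho-r/d)/r&\text{if $\varphi$ is convex},\\ \rho d/r&\text{if $\varphi$ is concave}.\end{cases}$$
One has $\rho d\ge r$ in the first case and $\rho d\le r$ in the second, so $0<\kappa\le1$.

**Theorem 3.1.** *For every $f:X\to[0,\infty]$ and every pair $(x_0,y_0)$ admissible at level $r$,*
$$D(x_0,y_0)\subset\partial^<(f\diamond g)(w_0)\subset\kappa D(x_0,y_0). \tag{3.1}$$
*For each $X$, $\varphi$ and $r$, the number $\kappa$ cannot be replaced by a larger one, even if $f$ is required to be Lipschitzian and quasiconvex with $\inf f=0$.*

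**Proof.** Let $\psi:=\varphi^{-1}$. By (2.2), we have to show that $\kappa m_h\le m_f+m_g$ for $w^*\in N$ with $\|w^*\|=1$. For such $w^*$ one has $s_g=\psi$ on $\mathbb P$. Since $f,g\ge0$, both $q_f(t)$ and $q_g(t)$ are infinite for $t\le0$, so all infima may be taken over $]0,r[$.

If $\varphi$ is concave, $q_g$ is nondecreasing, with limits $m_g=\rho/r=\kappa/d$ at $0$ and $1/d$ at $r$. Hence $m_h\le m_f+1/d$, and $\kappa m_h\le m_f+m_g$.

If $\varphi$ is convex, $q_g$ is nonincreasing and $m_g=1/d$. Put $\tau:=(1-\kappa)r$, so that $\psi(r)-\psi(\tau)=r/d$. For positive $t\in[\tau,r[$ we have $q_g(t)\le\psi[\tau,r]=m_g/\kappa$. Therefore
$$\kappa m_h\le\kappa q_f(t)+m_g\le q_f(t)+m_g. \tag{3.2}$$
For $0<t<\tau$, the monotonicity of $s_f$ gives
$$q_f(t)\ge\frac{s_f(r)-s_f(\tau)}{r}=\kappa q_f(\tau).$$
The first inequality in (3.2), written at $\tau$, shows that $\kappa m_h\le q_f(t)+m_g$ for these $t$ as well. Taking the infimum over $t$ proves (3.1).

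We turn to optimality. Choose $e$ and $w^*$ with $\|e\|=\|w^*\|=\langle e,w^*\rangle=1$. Let $\chi$ be an increasing, piecewise affine bijection of $\mathbb R_+$ with at most two pieces, and let $f:=\chi^{-1}\circ\|\cdot\|$. This function is Lipschitzian and quasiconvex, and $s_f=\chi$ on $\mathbb P$. Since $h=(\chi+\psi)^{-1}\circ\|\cdot\|$, the pair $(\chi(r)e,\rho e)$ is admissible at level $r$, and $w^*\in N$. By (2.2), it suffices to bring $(m_f+m_g)/m_h$ arbitrarily close to $\kappa$. If $\kappa=1$, take $\chi(t)=t$. Suppose that $\kappa<1$, and let $0<\varepsilon<r/2$.

For concave $\varphi$, take
$$\chi(t):=\varepsilon t+\tfrac2d\min(t,r-\varepsilon).$$
Then $m_f=\varepsilon$, and $q_f(t)\ge1/d$ for $t\le r-2\varepsilon$. Consequently $m_h\ge q_g(r-2\varepsilon)$. As $\varepsilon\to0$, this lower bound tends to $1/d$, while $m_f+m_g\to\kappa/d$.

For convex $\varphi$, let $k\in\mathbb P$ be the right derivative of $\psi$ at $\tau>0$, and put
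$$\delta:=\psi(\tau)+k(r-\tau)-\psi(r)=r(\kappa k-m_g)\ge0,$$
$$\chi(t):=\varepsilon t+(k+\delta/\varepsilon)(t-r+\varepsilon)^+.$$
For $r-\varepsilon\le t<r$ we have $q_f(t)\ge k$. For $0<t<r-\varepsilon$, the concavity of $\psi$ gives
$$(r-t)\big(q_f(t)+q_g(t)\big)\ge\delta+\psi(r)-\psi(t)\ge k(r-t).$$
Hence $m_h\ge k$. On the other hand $\chi$ is convex, so $m_f=\chi(r)/r\to\delta/r$ and $m_f+m_g\to\kappa k$. □

Taking $\varphi(t)=t^p$, we obtain constants which do not depend on the level.

**Corollary 3.2.** *For $g=\|\cdot\|^p$, the best constant in (3.1) is $1-(1-1/p)^p$ if $p\ge1$, and $p$ if $0<p\le1$. In particular it is $3/4$ for $p=2$, and $1-\exp(-1)$ is the best constant valid for all $p\ge1$.*

## 4. Classes of functions obeying the rule

From now on $\inf f=\inf g=0$. Admissible levels are then positive, and we regard profiles as functions on $\mathbb P$.

A nondecreasing function $s:\mathbb P\to\mathbb R\cup\{\infty\}$ will be called *star-shaped* if
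$$s(\lambda t)\le(1-\lambda)s(\varepsilon)+\lambda s(t)\qquad\forall\,\varepsilon,t\in\mathbb P,\ \lambda\in\,]0,1[.$$
For real-valued $s$, this means that $s(0_+)$ is finite and that $(s(t)-s(0_+))/t$ is nondecreasing. Thus a real-valued nondecreasing function is affine if and only if it is concave and star-shaped.

We call $f$ *subconical* if
$$[f<\lambda t]\subset\overline{\operatorname{co}}\,\big((1-\lambda)[f<\varepsilon]+\lambda[f<t]\big)\qquad\forall\,\varepsilon,t\in\mathbb P,\ \lambda\in\,]0,1[.$$
By separation, this holds exactly when all profiles of $f$ are star-shaped. Every nonnegative $f$ with $f(0)=0$ which is co-radiant, that is, $f(\lambda x)\ge\lambda f(x)$ for $\lambda\in\,]0,1[$, is subconical. An example is $\|\cdot\|^p$ with $0<p\le1$.

By a *minimal time function* we mean a function
$$T_{A,B}(x):=\inf\{t>0\mid x\in\operatorname{cl}(A+tB)\},$$
where $A\ne\emptyset$ and $B$ is a convex set containing $0$. Norms and distance functions are examples. The profile of $T_{A,B}$ is $t\mapsto\sup_Aw^*+t\sup_Bw^*$. It is affine, if we count the constant $\infty$ as affine.

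Consider the following condition on $(f,g)$:

**(C)** *For each $w^*\in X^*$, the profiles $s_f$ and $s_g$ are both concave, or both star-shaped, or one of them is affine.*

**Proposition 4.1.** *Let $X$ be locally convex and $\inf f=\inf g=0$. If* (C) *is satisfied, the rule holds for $(f,cg)$ for every $c>0$. This is the case when $f$ and $g$ are both convex, when both are subconical, and when one of them is a minimal time function.*

**Proof.** Since $s_{cg}(t)=s_g(t/c)$, we may take $c=1$. Consider a pair admissible at level $r$, and $w^*\in N$. Both profiles are finite on $]0,r]$. If a profile $s$ is concave, every sequence $t_n\uparrow r$ minimizes $s[\cdot,r]$. If it is star-shaped, then $s[t,r]\ge(s(r)-s(0_+))/r$, so every sequence $t_n\downarrow0$ is minimizing. If it is affine, every sequence in $]0,r[$ is minimizing. In all three cases of (C), Proposition 2.2 applies.

For the last assertion it remains to note that a convex $f$ has concave profiles, because $\lambda[f<a]+(1-\lambda)[f<b]\subset[f<\lambda a+(1-\lambda)b]$. □

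For the converse statements, let $X$ be a Banach space. We denote by $\mathcal Q(X)$ the set of lower semicontinuous (l.s.c.) quasiconvex functions $f:X\to[0,\infty]$ such that $\inf f=0$, the sets $[f\le t]$, $t\in\mathbb P$, are bounded, and no $x$ with $f(x)\in\mathbb P$ is a local minimizer. The last requirement is automatic for convex functions.

For $f\in\mathcal Q(X)$ and $t>0$ one has $[f\le t]=\operatorname{cl}[f<t]$, so $s_f(\cdot,t)$ is the support function of $[f\le t]$. Each profile is real-valued and bounded below. If $C_R$ bounds the norm on $[f\le R]$, then
$$|s_f(v^*,t)-s_f(w^*,t)|\le C_R\|v^*-w^*\|\qquad(0<t\le R). \tag{4.1}$$

Assertion (i) of the next lemma is classical; see [3], [4].

**Lemma 4.2.** *Let $f\in\mathcal Q(X)$.*

(i) *$f$ is convex if and only if all its profiles are concave.*

(ii) *$f$ is a minimal time function if and only if all its profiles are affine, that is, if and only if $f$ is convex and subconical.*

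**Proof.** (i) If the profiles are concave, separation gives $\lambda[f\le a]+(1-\lambda)[f\le b]\subset[f\le\lambda a+(1-\lambda)b]$ for $a,b>0$ and $\lambda\in\,]0,1[$. Hence $f$ is convex. The converse was noted above.

(ii) Only the sufficiency of affine profiles remains to be proved. Suppose that $s_f(w^*,t)=\alpha(w^*)+t\beta(w^*)$. Taking $t=1,2$ shows that $\alpha$ and $\beta$ are bounded on the dual unit ball. The nonempty closed bounded convex subsets of $X$ form a complete space for the Hausdorff distance, which is the uniform distance between support functions on that ball. Therefore $[f\le t]$ converges as $t\to0$ to such a set $A$, and $t^{-1}[f\le t]$ converges as $t\to\infty$ to such a set $B$. Their support functions are $\alpha$ and $\beta$. As $\beta\ge0$, we have $0\in B$. Finally $[f\le t]=\operatorname{cl}(A+tB)$ for all $t>0$, so $f=T_{A,B}$. □

**Lemma 4.3.** *Let $f,g\in\mathcal Q(X)$. The rule holds for $(f,g)$ if and only if $q_f$ and $q_g$ have a common minimizing sequence whenever $r>0$ and $w^*$ attains its supremum on both $[f\le r]$ and $[g\le r]$.*

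**Proof.** If $(x_0,y_0)$ is admissible and $w^*\in N$, these suprema are attained at $x_0$ and $y_0$. So the condition is sufficient, by Proposition 2.2.

Conversely, assume the rule, and let the suprema be attained at $x_0$ and $y_0$. If $m_h=\inf(q_f+q_g)$ is zero, a common minimizing sequence exists because $q_f,q_g\ge0$. Otherwise $s_h(t)<s_h(r)=\langle x_0+y_0,w^*\rangle$ for all $t<r$, whence $h(x_0+y_0)\ge r$. Then $(x_0,y_0)$ is admissible at level $r$ and $w^*\in N$, so Proposition 2.2 applies. □

We can now identify the functions which may replace the norm in [8, Cor. 3.25].

**Theorem 4.4.** *Let $X$ be a Banach space and $g\in\mathcal Q(X)$. The rule holds for $(f,g)$ for every $f\in\mathcal Q(X)$ if and only if $g$ is a minimal time function.*

**Proof.** Sufficiency is contained in Proposition 4.1. For necessity, fix $r>0$ and a nonzero $w^*$ attaining its supremum on $[g\le r]$. Choose $e$ with $\langle e,w^*\rangle=1$. For $t_0\in\,]0,r[$, the function
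$$\chi(t):=(t-r)(2r+|t-t_0|)$$
is continuous and strictly increasing on $[0,r]$. Define $f(\chi(t)e):=t$ for $t\in[0,r]$, and $f:=\infty$ elsewhere. Then $f\in\mathcal Q(X)$, its sublevel sets are compact, and $q_f(t)=2r+|t-t_0|$ on $]0,r[$.

By Lemma 4.3, $q_g$ has a minimizing sequence converging to $t_0$. Thus $q_g(t_0)=m_g$ at each continuity point $t_0$ of the monotone function $s_g$, and by left continuity at every point of $]0,r[$. So $s_g(w^*,\cdot)$ is affine on $]0,r]$.

By the Bishop–Phelps theorem [9], the functionals attaining their supremum on a nonempty closed bounded convex set are norm dense in $X^*$. In view of (4.1), every profile of $g$ is affine on $]0,r]$. Since $r$ is arbitrary, Lemma 4.2 concludes the proof. □

The next result is the converse of Proposition 4.1. It applies in particular to all reflexive spaces and to $\ell_1$.

**Theorem 4.5.** *Let $X$ be a Banach space with the Radon–Nikodým property and let $f,g\in\mathcal Q(X)$. The rule holds for $(f,cg)$ for every $c>0$ if and only if* (C) *is satisfied.*

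We shall use Stegall's variational principle in the following form ([12]; see also [6], [9]). *If $X$ has the Radon–Nikodým property and $F:X\to[0,\infty]$ is l.s.c. with nonempty bounded domain, then the set of $v^*\in X^*$ for which $v^*-F$ attains its supremum is residual in the norm topology.*

The proof also needs two lemmas, which confine minimizing sequences to complementary parts of the interval of levels.

**Lemma 4.6.** *Let $s:\mathbb P\to\mathbb R$ be nondecreasing, left-continuous and bounded below, but not star-shaped. For each $\theta\in\,]0,1[$ there is a rational $\rho>0$ such that*
$$\inf_{0<t\le\theta\rho}s[t,\rho]>\inf_{0<t<\rho}s[t,\rho].$$

**Proof.** Put $s(0):=s(0_+)$. For some $b>0$, the function $s$ exceeds its chord over $[0,b]$ at some point. Subtracting a suitable affine function, we obtain $u$ with
$$\sup_{[0,b]}u=0,\qquad u(0)=u(b)<0.$$
The slopes of $u$ and $s$ differ by a constant. The function $u$ is continuous at $0$ and left-continuous, and $u(t)\le u(t_+)$ for all $t$.

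Let $a$ be the least element of the nonempty compact set
$$\bigcap_{n\ge1}\operatorname{cl}\{t\in[0,b]\mid u(t)>-1/n\}.$$
The properties of $u$ just listed give $0<a<b$ and $u(a_+)=0$. Fix $a'\in\,]\theta a,a[$. By the minimality of $a$, $\sup_{[0,a']}u=-2\delta$ for some $\delta>0$.

Choose a rational $\rho\in\,]a,b[$ so close to $a$ that $\theta\rho\le a'$ and $u(\rho)\ge-\delta$. Then $u[t,\rho]\ge\delta/b$ for $0<t\le\theta\rho$. On the other hand, $u[t,\rho]\to u(\rho)/(\rho-a)\le0$ as $t\downarrow a$. □

**Lemma 4.7.** *Let $X$ have the Radon–Nikodým property, let $f\in\mathcal Q(X)$, and suppose that $s_f(w^*,\cdot)$ is not concave. There are an open neighborhood $U$ of $w^*$ and a residual set $G\subset X^*$ with the following property. For each $v^*\in U\cap G$ there exist $r>0$ and $\theta\in\,]0,1[$ such that $v^*$ attains its supremum on $[f\le r]$ and $s:=s_f(v^*,\cdot)$ satisfies*
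$$\inf_{\theta r\le t<r}s[t,r]>\inf_{0<t<r}s[t,r].$$

**Proof.** First let $s:=s_f(w^*,\cdot)$. There are $0<t_0<a<b$ with $s[t_0,a]<s[t_0,b]$. The number $K_0:=\sup_{t\in[a,b]}s[t_0,t]$ is finite and positive, and
$$s(a)-K_0a<\sup_{t\in[a,b]}\big(s(t)-K_0t\big)=s(t_0)-K_0t_0.$$
Hence, for $K>K_0$ close enough to $K_0$,
$$s(a)-Ka<\sup_{t\in[a,b]}\big(s(t)-Kt\big)<s(t_0)-Kt_0. \tag{4.2}$$
By (4.1), these inequalities remain true for $s=s_f(v^*,\cdot)$ when $v^*$ lies in an open neighborhood $U$ of $w^*$.

Let $F:=K(f\vee a)$ on $[f\le b]$ and $F:=\infty$ elsewhere. Let $G$ be the residual set given by Stegall's principle for $F$. Take $v^*\in U\cap G$, and now let $s:=s_f(v^*,\cdot)$. Since $F(x)=\inf\{Kt\mid t\in[a,b],\ f(x)\le t\}$, we have
$$\sup(v^*-F)=\sup_{t\in[a,b]}\big(s(t)-Kt\big).$$
Let $x_0$ maximize $v^*-F$, and put $r:=f(x_0)\vee a\in[a,b]$. Then
$$\sup(v^*-F)=\langle x_0,v^*\rangle-Kr\le s(r)-Kr.$$
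It follows that $\langle x_0,v^*\rangle=s(r)$ and that $r$ maximizes $s(t)-Kt$ on $[a,b]$. Together with (4.2), this gives
$$r>a,\qquad s[t,r]\ge K>s[t_0,r]\quad\forall t\in[a,r[. \tag{4.3}$$
Take $\theta:=a/r$. □

**Proof of Theorem 4.5.** Sufficiency is Proposition 4.1. Since a profile is affine exactly when it is concave and star-shaped, (C) is equivalent to the following statement for every $w^*$:
$$\begin{gathered}s_f\text{ is concave or }s_g\text{ is star-shaped},\\ \text{and}\quad s_g\text{ is concave or }s_f\text{ is star-shaped}.\end{gathered} \tag{4.4}$$
The rule for $(f,cg)$ is equivalent to the rule for $(g,c^{-1}f)$. By this symmetry it suffices to prove the first line of (4.4).

Suppose that $s_f(w^*,\cdot)$ is not concave and $s_g(w^*,\cdot)$ is not star-shaped. Take $U$ and $G$ from Lemma 4.7. By (4.1), we may shrink $U$ so that $s_g(v^*,\cdot)$ is star-shaped for no $v^*\in U$. Apply Stegall's principle to the indicator functions of the sets $[g\le\rho]$, with $\rho>0$ rational. By Baire's theorem, some $v^*\in U\cap G$ attains its supremum on all these sets.

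For this $v^*$, take $r$ and $\theta$ from Lemma 4.7. Then take $\rho$ from Lemma 4.6, applied to $s_g(v^*,\cdot)$ and $\theta$, and set $c:=r/\rho$. The functional $v^*$ attains its supremum on $[f\le r]$ and on $[cg\le r]=[g\le\rho]$, and
$$q_{cg}(t)=c^{-1}s_g[t/c,\rho].$$
Every minimizing sequence of $q_f$ lies eventually in $]0,\theta r[$. Every minimizing sequence of $q_{cg}$ lies eventually in $]\theta r,r[$. By Lemma 4.3, the rule fails for $(f,cg)$. □

For powers of the norm the parameter $c$ is not needed.

**Corollary 4.8.** *Let $X$ have the Radon–Nikodým property and let $f\in\mathcal Q(X)$. For $p>1$, the rule holds for $(f,\|\cdot\|^p)$ if and only if $f$ is convex. For $0<p<1$, it holds if and only if $f$ is subconical.*

**Proof.** The sublevel sets of $c\|\cdot\|^p$ are balls, and its profiles are $c^{-1/p}\|w^*\|t^{1/p}$. So the condition in Lemma 4.3 does not depend on $c$. For $w^*\ne0$, this profile is concave and not star-shaped if $p>1$; it is star-shaped and not concave if $p<1$. Apply Theorem 4.5 and Lemma 4.2. □

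**Corollary 4.9.** *Let $X$ have the Radon–Nikodým property. Let $\mathcal F\subset\mathcal Q(X)$ be stable under $f\mapsto cf\circ L$ for all $c>0$ and all continuous linear automorphisms $L$ of $X$. The rule holds for all pairs in $\mathcal F$ if and only if all members of $\mathcal F$ are convex or all are subconical.*

**Proof.** Sufficiency follows from Proposition 4.1. Suppose that $f\in\mathcal F$ is not convex and $g\in\mathcal F$ is not subconical. There are nonzero $u^*,v^*$ such that $s_f(u^*,\cdot)$ is not concave and $s_g(v^*,\cdot)$ is not star-shaped. Choose $e$ with $\langle e,v^*\rangle=1$ and $\langle e,u^*\rangle\ne0$. Then $Lx:=x+\langle x,u^*-v^*\rangle e$ defines an automorphism with $v^*\circ L=u^*$, and $s_{g\circ L}(u^*,\cdot)=s_g(v^*,\cdot)$. By Theorem 4.5, the rule fails for $(f,cg\circ L)$ for some $c>0$. □

We come to the question raised in [8] about $M(x,y):=f(x)\vee g(y)$, with $f\in\mathcal Q(X)$ and $g\in\mathcal Q(Y)$. We say that *the maximum rule holds for* $(f,g)$ if, whenever $r:=M(x_0,y_0)\in\mathbb P$,
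$$\partial^< M(x_0,y_0)=\begin{cases}\bigcup_{\lambda\in[0,1]}\lambda\partial^< f(x_0)\times(1-\lambda)\partial^< g(y_0)&\text{if } f(x_0)=g(y_0),\\ N([f<r],x_0)\times\partial^< g(y_0)&\text{if } f(x_0)<g(y_0),\\ \partial^< f(x_0)\times N([g<r],y_0)&\text{if } f(x_0)>g(y_0).\end{cases}$$
The first line is formula (3.9) of [8].

**Corollary 4.10.** *Let $X$ and $Y$ have the Radon–Nikodým property, $f\in\mathcal Q(X)$ and $g\in\mathcal Q(Y)$. The maximum rule holds for $(f,cg)$ for every $c>0$ if and only if $f$ and $g$ are both convex, or both subconical, or one of them is a minimal time function.*

**Proof.** The space $X\times Y$ has the Radon–Nikodým property. Put $\tilde f(x,0):=f(x)$ and $\tilde g(0,y):=g(y)$, with the value $\infty$ elsewhere. These functions belong to $\mathcal Q(X\times Y)$, and $\tilde f\diamond\tilde g=M$. The admissible pairs are the pairs $((x_0,0),(0,y_0))$ with $M(x_0,y_0)\in\mathbb P$. The lower subdifferentials and normal cones for $\tilde f$ are the products of those for $f$ with $Y^*$, and similarly for $\tilde g$. Hence the maximum rule for $(f,cg)$ is the rule for $(\tilde f,c\tilde g)$.

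The profiles of $\tilde f$ and $\tilde g$ in the direction $(x^*,y^*)$ are $s_f(x^*,\cdot)$ and $s_g(y^*,\cdot)$. As $x^*$ and $y^*$ vary independently, (4.4) says that $f$ is convex or $g$ is subconical, and that $g$ is convex or $f$ is subconical. Lemma 4.2(ii) gives the stated alternatives. □

The next two examples concern the hypotheses of Theorem 4.5. In both, the rule holds for $(f,c\|\cdot\|^2)$ for all $c>0$, although $f$ has a nonconcave profile.

**Example 4.11.** The Radon–Nikodým property cannot be omitted. On $X=L_1[0,1]$, let
$$f(x):=\min\{t\in[0,1]\mid x=0\text{ a.e. on }[t,1]\}\quad\text{if }\|x\|\le1,$$
and $f(x):=\infty$ otherwise. The set $[f\le t]$ is the unit ball of $L_1[0,\min(t,1)]$. So $f\in\mathcal Q(X)$, and $s_f(w^*,t)$ is the essential supremum of $|w^*|$ on $[0,\min(t,1)]$.

If $w^*$ attains its supremum on $[f\le r]$, then $|w^*|=s_f(r)$ on a subset of $[0,\min(r,1)]$ of positive measure. Hence $q_f(t)=0$ for $t$ close to $r$, and Lemma 4.3 gives the rule for $(f,c\|\cdot\|^2)$. But for $w^*(\omega)=\omega^2$ the profile is $\min(t,1)^2$.

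**Example 4.12.** The boundedness of sublevel sets cannot be omitted. On $\mathbb R^2$, let $f(x):=x_2/x_1$ if $x_1>0$ and $0\le x_2\le x_1$, let $f(0):=0$, and let $f:=\infty$ elsewhere. All other requirements in the definition of $\mathcal Q(\mathbb R^2)$ are met. The sublevel sets are cones, so $q_f=0$ on $]0,r[$ whenever $s_f(r)$ is finite. By Proposition 2.2, the rule holds for $(f,g)$ for every $g$ with $\inf g=0$. Yet for $w^*=(-1,2)$ the profile is $0$ on $]0,\frac12]$ and $\infty$ beyond.

## 5. The rule for a single pair

Without the parameter $c$, condition (C) is no longer necessary: by Proposition 2.2, the rule always holds for $(f,f)$. In reflexive spaces the individual pairs obeying the rule can be characterized without reference to subdifferentials.

For $R>0$, let $f_R$ be equal to $f$ on $[f\le R]$ and to $\infty$ elsewhere. We write $\overline{\operatorname{co}}\,f_R$ for the function whose epigraph is the closed convex hull of the epigraph of $f_R$.

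**Theorem 5.1.** *Let $X$ be a reflexive Banach space and $f,g\in\mathcal Q(X)$. The rule holds for $(f,g)$ if and only if*
$$\overline{\operatorname{co}}\,(f_R\diamond g_R)=(\overline{\operatorname{co}}\,f_R)\diamond(\overline{\operatorname{co}}\,g_R)\qquad\forall R>0. \tag{5.1}$$

The proof rests on a lemma about a continuous nondecreasing function $s:\mathbb R_+\to\mathbb R$ and its least concave majorant $\hat s$ on $[0,R]$. Recall that $\hat s$ is continuous and nondecreasing, agrees with $s$ at $0$ and $R$, and is affine on each component of $[s<\hat s]$. Put $m(s,r):=\inf_{0\le t<r}s[t,r]$.

Like Lemma 4.6, the lemma reflects the fact that chords of extremal slope do not cross. A discrete form of this fact is known from the study of pivot rules [1].

**Lemma 5.2.** *Let $s_1,s_2:\mathbb R_+\to\mathbb R$ be continuous and nondecreasing, and let $s:=s_1+s_2$. The following are equivalent:*

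(a) *$m(s,r)=m(s_1,r)+m(s_2,r)$ for every $r>0$;*

(b) *$\hat s=\hat s_1+\hat s_2$ on $[0,R]$, for every $R>0$.*

**Proof.** An affine function passing through $(R,s(R))$ majorizes $s$ on $[0,R]$ if and only if it majorizes $\hat s$. So $m(s,R)$ is the left derivative of $\hat s$ at $R$, and likewise for $s_1$ and $s_2$. Thus (b) implies (a).

Assume (a) and fix $R$. We first show that $s(a)=\hat s(a)$ implies $s_i(a)=\hat s_i(a)$ for $i=1,2$. Suppose, say, that $a$ lies in a component $]t_0,b[$ of $[s_1<\hat s_1]$. Then $s_1[t_0,a]<s_1[t_0,b]$. As in the proof of Lemma 4.7, choose $K$ such that (4.2) holds for $s_1$. Let $r$ maximize $s_1(t)-Kt$ on $[a,b]$. As in (4.3),
$$r>a,\qquad s_1[t,r]\ge K>m(s_1,r)\quad\forall t\in[a,r[.$$
For $0\le t<a$, the equality $s(a)=\hat s(a)$ gives
$$s[t,a]\ge\hat s[t,a]\ge\hat s[a,r]\ge s[a,r],$$
and hence $s[t,r]\ge s[a,r]$. Therefore
$$m(s,r)=\inf_{a\le t<r}s[t,r]\ge K+m(s_2,r),$$
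which contradicts (a). In particular, $\hat s=\hat s_1+\hat s_2$ on $[s=\hat s]$.

Now let $]a,b[$ be a component of $[s<\hat s]$. For $0\le t<b$ we have $s[t,b]\ge\hat s[t,b]\ge s[a,b]$. So $a$ minimizes $s[\cdot,b]$, and by (a) it minimizes both functions $s_i[\cdot,b]$. In other words, the affine function $\ell_i$ which agrees with $s_i$ at $a$ and $b$ majorizes $s_i$ on $[0,b]$.

By the first step, $\ell_i$ agrees with the concave function $\hat s_i$ at $a$ and $b$, so it majorizes $s_i$ on $[b,R]$ as well. Hence $\hat s_i\le\ell_i$, and $\hat s_1+\hat s_2\le\ell_1+\ell_2=\hat s$ on $[a,b]$. The opposite inequality holds because $\hat s_1+\hat s_2$ is a concave majorant of $s$. □

**Proof of Theorem 5.1.** The sublevel sets of $f$ and $g$ are weakly compact. For two functions with this property, the infimum defining the sublevel-convolution is attained, so that their sublevel sets add. It follows that $h\in\mathcal Q(X)$ and $h_R=f_R\diamond g_R$.

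Fix $w^*$, and extend the profile of $f$ to $\mathbb R_+$ by $s_f(t):=\max_{[f\le t]}w^*$. By weak compactness this function is well defined at $0$ and right-continuous, so it is continuous. The same holds for $g$ and $h$, and $s_h=s_f+s_g$. As all suprema are attained, Lemmas 4.3 and 5.2 show that the rule holds if and only if
$$\hat s_h=\hat s_f+\hat s_g\ \text{ on }[0,R]\qquad\forall w^*\in X^*,\ R>0. \tag{5.2}$$

We claim that, for $t\ge0$,
$$\sup\{\langle x,w^*\rangle\mid(\overline{\operatorname{co}}\,f_R)(x)\le t\}=\hat s_f(\min(t,R)). \tag{5.3}$$
The left-hand side is concave and nondecreasing in $t$, and it majorizes $s_f$ on $[0,R]$. This gives the inequality $\ge$. Conversely, the set
$$\{(x,t)\in X\times\mathbb R_+\mid\langle x,w^*\rangle\le\hat s_f(\min(t,R))\}$$
is closed and convex and contains the epigraph of $f_R$. So it contains the epigraph of $\overline{\operatorname{co}}\,f_R$, which proves (5.3).

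The sublevel sets of $\overline{\operatorname{co}}\,f_R$, $\overline{\operatorname{co}}\,g_R$ and $\overline{\operatorname{co}}\,h_R$ are convex and weakly compact, and they are empty at negative levels. By (5.3), at a level $t\ge0$ the sublevel sets of the two sides of (5.1) are weakly compact convex sets whose support functions take at $w^*$ the values $\hat s_h(\min(t,R))$ and $(\hat s_f+\hat s_g)(\min(t,R))$. Thus (5.1) is equivalent to (5.2). □
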